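# A SHORT PROOF OF TAMIR'S THEOREM ON COMPLEMENTARITY PROBLEMS WITH Z-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Tamir showed that, for a continuous Z-function on $\mathbf R^n_+$, a nonlinear form of Chandrasekaran's algorithm settles the complementarity problem in at most $n$ cycles, each of which may involve a passage to the limit. The algorithm either detects infeasibility or finds a complementary solution that is the least feasible solution. A short, self-contained proof is given. It follows one pair of inequalities through the algorithm, using the intermediate value theorem and the convergence of bounded monotone sequences. The Gauss–Seidel and underrelaxed variants are also covered.

## 1. Introduction

Let $f:\mathbf R^n_+\to\mathbf R^n$ and $q\in\mathbf R^n$ be given, and write $F(x)=f(x)+q$. The complementarity problem consists of the conditions

$$x\ge 0,\qquad F(x)\ge 0, \tag{1}$$

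$$x^TF(x)=0. \tag{2}$$

A *feasible solution* is a vector satisfying (1), and a *complementary solution* is one satisfying both (1) and (2).

Tamir [9] extended an algorithm of Chandrasekaran [1] from Z-matrices to continuous Z-functions. His main result [9, Theorem 3.2 and Corollary 3.3] says that within $n$ cycles the algorithm either detects infeasibility or produces a complementary solution lying below every feasible solution. The algorithm is also discussed by Schäfer [8], and related existence results were found independently by Moré [6].

Tamir's proof has two layers. The first is a convergence theorem for a pair of Jacobi sequences, one increasing and one decreasing. Its proof is omitted there, as a modification of one by Rheinboldt [7]. The second layer applies that theorem to principal subfunctions, in an induction which treats old and new indices separately and establishes the positivity of each subsystem's solution.

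In this paper both layers are replaced by a single invariant in the original $n$ variables. The decreasing sequence and the principal subfunctions are not needed. Neither is the distinction between old and new indices, nor positivity. Inequality (3), Lemmas 2.2 and 3.1, and the few lines under Theorem 3.2 make up the entire proof, and no result from the cited works is used.

The ingredients are classical. The estimate for one Jacobi sweep is the increasing half of Rheinboldt's argument [7]; see Galichon and Jacquet [4] for a modern account of such iterations. Comparing the iterates with an arbitrary feasible vector is Tamir's idea [9, Lemma 3.1]. A similar invariant underlies Garg's algorithm for lattice-linear predicates [5, Theorem 1], where the steps are assumed to exceed a fixed positive length. Our contribution is to show that one invariant survives every operation of Tamir's algorithm and yields the whole theorem.

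The mere existence of a least, complementary solution has a well-known nonconstructive proof. The feasible set is closed under coordinatewise minima, so a minimizer of $\sum_i x_i$ is its least element, and a positive coordinate with a slack constraint could be lowered (see [2] for least elements of polyhedra, and [3, Exercise 3.7.21] for the nonlinear statement). That argument says nothing about the algorithm, the bound on its cycles or its tests for infeasibility. The proof below is of about the same length and gives all of these, together with existence. The simplification we claim concerns this full statement, of which we know no simpler proof.

## 2. Definitions and preliminary results

Vectors are compared coordinatewise. We write $x[i,t]$ for the vector obtained from $x$ by replacing its $i$th coordinate with $t$.

**Definition 2.1.** A mapping $f:\mathbf R^n_+\to\mathbf R^n$ is a *Z-function* if $f_i$ is nonincreasing in $x_j$ whenever $j\ne i$.

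From now on $f$ is a continuous Z-function, and hence so is $F$. Nothing is assumed about the monotonicity of $f_i$ in $x_i$. Raising the coordinates other than the $i$th, one at a time, gives

$$F_i(z)\le F_i(x[i,z_i])\qquad\text{whenever } 0\le x\le z. \tag{3}$$

Let $I\subseteq\{1,\dots,n\}$. A (forward Jacobi) *sweep* on $I$ takes $x\ge0$ to the vector $x^+$ with

$$x_i^+=\min\{t\ge x_i:\ F_i(x[i,t])=0\}\quad(i\in I),\qquad x_i^+=x_i\quad(i\notin I). \tag{4}$$

Each set in (4) is closed and bounded below, so the sweep is defined unless one of these sets is empty. When it is defined, $x^+\ge x$.

**Lemma 2.2.** *If repeated sweeps on $I$ are all defined and produce a bounded sequence $x^0,x^1,\dots$, then the sequence has a limit $x^*$, and $F_i(x^*)=0$ for $i\in I$.*

**Proof.** The sequence is nondecreasing and bounded, so it converges. Let $k\to\infty$ in $F_i(x^k[i,x_i^{k+1}])=0$. ∎

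## 3. The algorithm and the main results

We state Tamir's algorithm with all $n$ coordinates retained. Those outside $I$ remain zero.

**Algorithm**

*Step 0.* Set $x=0$ and $I=\emptyset$.

*Step 1.* If $F_i(x)\ge0$ for every $i\notin I$, stop and return $x$. Otherwise add to $I$ all $i\notin I$ with $F_i(x)<0$.

*Step 2.* Starting from $x$, perform repeated sweeps on $I$. If some sweep is undefined, or if the iterates are unbounded, stop and report infeasibility. Otherwise replace $x$ by the limit of the iterates and go to step 1.

A *cycle* is one execution of step 2. As in [9], it may contain infinitely many sweeps.

**Lemma 3.1.** *If $y$ is a feasible solution, then the algorithm never reports infeasibility, and throughout its run*

$$x\le y,\qquad F_i(x)\le 0\quad(i\in I). \tag{5}$$

**Proof.** Condition (5) holds at step 0, and step 1 preserves it. Suppose that it holds before a sweep, and let $i\in I$. By (3),

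$$F_i(x[i,x_i])=F_i(x)\le0\le F_i(y)\le F_i(x[i,y_i]).$$

Hence $t\mapsto F_i(x[i,t])$ has a zero in $[x_i,y_i]$. The sweep is therefore defined, and $x\le x^+\le y$. By (3) again,

$$F_i(x^+)\le F_i(x[i,x_i^+])=0\qquad(i\in I),$$

so $x^+$ satisfies (5). Thus all sweeps are defined and the iterates are bounded by $y$. Their limit satisfies (5) by continuity. ∎

**Theorem 3.2** (Tamir)**.** *Let $f:\mathbf R^n_+\to\mathbf R^n$ be a continuous Z-function and let $q\in\mathbf R^n$. The algorithm stops after at most $n$ cycles.*

*(a) If (1) has no solution, the algorithm reports this, through an undefined sweep or an unbounded sequence of iterates.*

*(b) If (1) has a solution, the algorithm returns a complementary solution $x$, and $x\le y$ for every feasible solution $y$.*

**Proof.** The set $I$ grows before each cycle, so there are at most $n$ cycles. A returned vector $x\ge 0$ has $F_i(x)=0$ for $i\in I$, by Lemma 2.2. For $i\notin I$ it has $x_i=0$ and $F_i(x)\ge0$. It is therefore a complementary solution. If (1) has no solution, then no vector can be returned, so the algorithm stops in step 2. This proves (a). If (1) has a solution, Lemma 3.1 shows that a vector is returned and that it lies below every feasible $y$. This proves (b). ∎

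**Corollary 3.3.** *For a continuous Z-function, the feasible set (1), if nonempty, has a least element, and this element is a complementary solution.*

This completes the proof of the main result. In [9], step 2 is also described as finding a positive solution of the system

$$z\ge0,\qquad F_i(z)=0\quad(i\in I),\qquad z_i=0\quad(i\notin I), \tag{6}$$

and as stopping when the system has no solution. The two descriptions agree.

**Corollary 3.4.** *For a continuous Z-function, a cycle of the algorithm produces a limit if and only if (6) has a solution for the current set $I$. The limit is then the least solution of (6), and its coordinates in $I$ are positive.*

**Proof.** A limit solves (6) by Lemma 2.2. Conversely, let $z$ solve (6). The proof of Lemma 3.1 uses only that $y\ge0$ and that $F_i(y)\ge0$ for the indices admitted so far. It therefore applies with $y=z$ up to the end of the current cycle, which consequently produces a limit below $z$. Finally, an index $i$ enters $I$ with $F_i(x)<0$. The next sweep thus raises $x_i$ strictly, and no coordinate ever decreases. ∎

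## 4. Application to other iterative processes

Tamir remarks, without proof, that his results persist for the Gauss–Seidel process and under underrelaxation. We verify this for any order of updates that visits each index of $I$ infinitely often.

Fix $\varepsilon\in(0,1]$. In each cycle choose factors $w_k\in[\varepsilon,1]$ and sets $S_k\subseteq I$, for $k=0,1,\dots$, such that every $i\in I$ belongs to infinitely many $S_k$. Replace the $k$th sweep by the update

$$r_i^k=\min\{t\ge x_i^k:\ F_i(x^k[i,t])=0\},\qquad x_i^{k+1}=x_i^k+w_k(r_i^k-x_i^k)\qquad(i\in S_k), \tag{7}$$

leaving the other coordinates unchanged. Taking $S_k=I$ gives the underrelaxed Jacobi process. Taking singletons in cyclic order gives the underrelaxed Gauss–Seidel process.

**Theorem 4.1.** *For a continuous Z-function, Theorem 3.2 and Corollary 3.4 remain true when the sweeps are replaced by the updates (7), with $w_k$ and $S_k$ as above.*

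**Proof.** We check the two lemmas. For Lemma 2.2, the iterates are again nondecreasing, so if they are bounded they converge to some $x^*$. Fix $i\in I$. Along the infinitely many $k$ with $i\in S_k$,

$$0\le r_i^k-x_i^k\le (x_i^{k+1}-x_i^k)/\varepsilon\to0.$$

Thus $F_i(x^k[i,r_i^k])=0$ gives $F_i(x^*)=0$ in the limit.

For Lemma 3.1, suppose that $x^k$ satisfies (5). As before, $r_i^k$ exists and $r_i^k\le y_i$ for $i\in S_k$, so $x^k\le x^{k+1}\le y$. For such $i$, the continuous function $t\mapsto F_i(x^k[i,t])$ is nonpositive at $x_i^k$ and has no zero in $[x_i^k,r_i^k)$. It is therefore nonpositive on $[x_i^k,r_i^k]$, and in particular

$$F_i(x^k[i,x_i^{k+1}])\le0.$$

This inequality also holds for $i\in I\setminus S_k$, since then $x_i^{k+1}=x_i^k$. By (3), $x^{k+1}$ satisfies (5).

The proofs of Theorem 3.2 and Corollary 3.4 now apply, with one addition for positivity. After $i$ enters $I$, inequality (3) keeps $F_i(x)$ negative until $i$ is first updated, and that update raises $x_i$ strictly. ∎
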